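# LINEAR FRACTIONAL PROGRAMMING ON UNBOUNDED REGIONS: AN EXPONENTIAL LOWER BOUND FOR EVERY PIVOT RULE OF THE DIRECT SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

The direct simplex method maximizes a ratio of two linear functions by improving pivots between basic feasible solutions. We construct nondegenerate programs in $n$ variables, with an unbounded solution set, a positive denominator, and a unique optimum, on which the method succeeds from every start. From one particular start it needs more than $2^{n/5}$ pivots under every pivot rule, although fewer than $3n/2$ pivots suffice for the equivalent Charnes–Cooper linear program. We also determine the dependence on the dimension $r$ of the recession cone. Among programs in general position on which the method always succeeds, the worst case for the best rule is $(n/r)^{\Theta(r)}$ pivots when $\log_2 n\le r\le n/5$.

---

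A RATIO of linear functions can be maximized by the simplex technique in two ways, and this paper asks whether they are equally efficient. The problem is

$$\text{maximize}\quad R(X)=\frac{c'X+\alpha}{d'X+\beta}\quad\text{on}\quad S=\{X: AX=b,\ X\ge 0\}, \tag{1}$$

where $A$ is an $m\times n$ matrix of rank $m$ and the denominator is positive on $S$. CHARNES AND COOPER [1] put $t=1/(d'X+\beta)$ and $Y=tX$, and obtained the linear program

$$\text{maximize}\quad c'Y+\alpha t\quad\text{subject to}\quad AY=bt,\quad d'Y+\beta t=1,\quad Y,t\ge0. \tag{2}$$

MARTOS [2] and SWARUP [3] worked on $S$ itself. At a basis $B$, let $z^1,z^2$ be the values of the numerator and the denominator, and let $\bar c_j,\bar d_j$ be their reduced coefficients. In the *direct method*, a column $a_j$ may enter if

$$\Delta_j=z^2\bar c_j-z^1\bar d_j>0\quad\text{and}\quad B^{-1}a_j\ \text{has a positive entry}.$$

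A *pivot rule* is any way of choosing among such columns. It may use randomness, memory, and unlimited computation. In a nondegenerate program, a pivot is exactly a move along a bounded edge of $S$ that increases $R$.

When $S$ is bounded, as reference 3 assumes, $t$ never leaves the basis of (2), and WAGNER AND YUAN [4] showed that the two methods make the same pivots. When $S$ is unbounded the equivalence breaks down; see MOND [5] and CAMBINI AND MARTEIN [6]. The direct method may then stop at a *trap*, by which we mean a nonoptimal basic feasible solution where no pivot is possible. One might expect that, in the absence of traps, a good rule would make the direct method about as fast as the reduction. We show that it can be exponentially slower under every rule.

Examples in the style of KLEE AND MINTY [7] defeat particular rules. For linear programs they cannot defeat all rules at once, because of the following result of KALAI, which rests on his work with KLEITMAN [8].

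*Kalai's bound.* Let a polyhedron have dimension $D\ge1$ and at most $n$ facets. Let a linear function attain its maximum on it and take distinct values at its vertices. Then every vertex is joined to the optimal one by an increasing path of at most $2n^{1+\log_2D}$ edges.

Thus the superpolynomial lower bound given by the 2026 disproof of the polynomial Hirsch conjecture (see the account in reference 9) is at most quasi-polynomial. BLACK AND XUE [10] obtained an exponential bound for linear objectives when only shadow paths are allowed. Exponential bounds for all rules were proved for the active-set method by DISSER AND MOSIS [11], with polynomial objectives, and by BACH, DISSER, HUIBERTS, AND MOSIS [12], with the convex objective $x_1^{1+\varepsilon}+c'x$.

In those last two classes the level surfaces are curved, and a local maximum need not be global. In problem (1) the level surfaces are hyperplanes, every local maximum is global, and the optimum can be found in polynomial time. We know of no earlier exponential bound for all rules with such an objective.

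Our lower bound concerns improving pivots from a prescribed start. It does not apply to methods that first pass to a specially chosen vertex, as in reference 6. We say that (1) is in *general position* if it is nondegenerate, any $m$ columns of $A$ are linearly independent, and $R$ has distinct values at distinct basic feasible solutions.

---

OUR MAIN result is the following.

**THEOREM 1.** *Let $q\ge2$ and $k\ge1$ be integers, and put*
$$n=2k(q+1)+1,\qquad m=n-3k,\qquad N=2(q^k-1).$$
*There is a nondegenerate program (1), with $S$ unbounded and with integer data of length polynomial in $n$, that has a basic feasible solution $X^0$ and the following properties.*

*(i) The denominator is bounded away from zero on $S$, the ratio $R$ has a unique maximizer, and there is no trap.*

*(ii) Starting from $X^0$, the direct method has exactly one possible pivot at each step, and it reaches the maximizer after $N$ pivots. The first $\nu$ pivots gain less than the fraction $(\nu+1)/N$ of the total improvement.*

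*(iii) From the basis corresponding to $X^0$, program (2) can be solved in fewer than $3n/2$ improving pivots.*

*An arbitrarily small perturbation of the data puts the program in general position and preserves (i)–(iii).*

For $q=4$ we have $N>2^{n/5}$. If the dimension $D=3k$ of $S$ is fixed, then $N$ is of order $n^{D/3}$. In terms of the linear program (2), the theorem says that keeping the single variable $t$ in the basis can raise the length of the shortest improving path from linear to exponential.

We shall build the region of (2) first and recover (1) from it. The device of sending a facet to infinity was used by KLEE AND WALKUP [13].

**LEMMA 1.** *Let $\sigma_1,\dots,\sigma_n,t,F$ be affine functions on $\mathbb R^D$, $D\ge1$. Suppose that $P=\{x:\sigma(x)\ge0,\ t(x)\ge0\}$ is a nonempty polytope, with exactly $D$ of its $n+1$ inequalities tight at each vertex. Then there is a nondegenerate program (1), with $m=n-D$, whose program (2) is the maximization of $F$ on $P$. Its denominator is bounded away from zero. The vertices and bounded edges of $S$ correspond to the vertices and edges of $P$ that lie in $\{t>0\}$, and $R$ corresponds to $F$.*

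*Proof.* Extend each affine function $a'x+a_0$ to the linear function $a'\xi+a_0\eta$ of $(\xi,\eta)\in\mathbb R^{D+1}$. Suppose that $\sigma\ge0$, $t\ge0$, and $\eta\le0$ at a point $(\xi,\eta)$. For every $x\in P$, the vector $\xi-\eta x$ is then a recession direction of $P$, and so it is zero. Since $P$ has more than one point, $(\xi,\eta)=0$.

It follows that the linear map $(\xi,\eta)\mapsto(\sigma,t)$ is injective, and that $\eta>0$ wherever $\sigma\ge0$ and $t=1$. Hence $X=\sigma(\xi,\eta)$ maps the hyperplane $t=1$ bijectively onto an affine space $\{AX=b\}$ of dimension $D$. On this space write $F=c'X+\alpha$ and $\eta=d'X+\beta$. This defines (1).

The projective map $x\mapsto X=\sigma(x)/t(x)$ takes $P\cap\{t>0\}$ bijectively onto $S$, and it preserves segments and tight inequalities. At the image of $x$, the denominator is $1/t(x)\ge1/\max_Pt$ and the ratio is $F(x)$. Finally, $x\mapsto(Y,t)=(\sigma(x),t(x))$ identifies $P$ with the region of (2). ∎

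## CONSTRUCTION

We use a deformed product in the sense of AMENTA AND ZIEGLER [14]. The back-and-forth arrangement of copies is familiar from references 7, 12, and 14. The new ingredient is a pair of convex functions whose difference is a sawtooth. A move that would skip part of the intended path descends into a deep tooth, and Lemma 1 sends all deep teeth to infinity.

There are $k$ *levels*, and level $i$ has three variables $y_i,u_i,v_i$. Put $y_0=0$ and

$$N_i=2(q^i-1),\qquad p_i=N_{i-1}+2=2q^{i-1},\qquad H=8q^{k+1}.$$

For $0\le j\le q-1$, define

$$L_{ij}=\begin{cases}jp_i+y_{i-1}&(j\text{ even}),\\ jp_i+N_{i-1}-y_{i-1}&(j\text{ odd}),\end{cases}$$

and for $1\le j\le q-1$ put $M_{ij}=jp_i-1$. Whenever $0\le y_{i-1}\le N_{i-1}$, we have

$$0\le L_{i0}<M_{i1}<L_{i1}<\dots<M_{i,q-1}<L_{i,q-1}\le N_i. \tag{3}$$

The point $M_{ij}$ lies midway between its two neighbors in (3), at the distance

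$$\rho_{ij}=\begin{cases}1+y_{i-1}&(j\text{ even}),\\ 1+N_{i-1}-y_{i-1}&(j\text{ odd}).\end{cases} \tag{4}$$

With $a^+=\max(a,0)$, let

$$\varphi_i(y)=5y-y_{i-1}+2\sum_{j=1}^{q-2}(y-L_{ij})^+,\qquad \psi_i(y)=4y+2\sum_{j=1}^{q-1}(y-M_{ij})^+.$$

The difference $\psi_i-\varphi_i$ vanishes at $L_{i0}$, and its slope is alternately $-1$ and $+1$ between the successive points $L_{i0},M_{i1},L_{i1},\dots$ Thus it equals $0$ at each $L_{ij}$ and $-\rho_{ij}$ at $M_{ij}$. Also $0\le\psi_i\le6q^{k+1}<H$ on $[0,N_i]$.

Let $Q\subset\mathbb R^{3k}$ be defined by

$$L_{i0}\le y_i\le L_{i,q-1},\qquad u_i\ge\varphi_i(y_i),\qquad \psi_i(y_i)\le v_i\le H\qquad(i=1,\dots,k). \tag{5}$$

By induction on $i$, the ordering (3) holds throughout $Q$. Each sum of positive parts is therefore the largest of its initial partial sums, including the empty one, taken without the positive parts. So $u_i\ge\varphi_i$ stands for $q-1$ linear inequalities and $v_i\ge\psi_i$ for $q$ of them. In all, (5) consists of $2k(q+1)=n-1$ linear inequalities.

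Fix $y_{i-1}$ and consider level $i$ alone. The set of tight inequalities is determined by the position of $y_i$ in (3) and by which of $u_i=\varphi_i$, $v_i=\psi_i$, $v_i=H$ hold. At most three inequalities are tight, and they are linearly independent in $(y_i,u_i,v_i)$. The possible tight sets do not depend on $y_{i-1}$.

Consequently the faces of $Q$ are obtained by choosing one tight set at each level independently, and exactly $3k$ inequalities are tight at each vertex. At a vertex, every level has $u_i=\varphi_i(y_i)$ and is in one of three states:

| State | $y_i$ | $v_i$ | $v_i-u_i$ |
|---|---|---|---|
| plain | some $L_{ij}$ | $\psi_i(y_i)$ | $0$ |
| low | some $M_{ij}$ | $\psi_i(y_i)$ | $-\rho_{ij}$ |
| capped | some $L_{ij}$ | $H$ | $H-\psi_i(y_i)$ |

All vertices are integral. Along an edge, one level $l$ changes its tight set and the other levels keep theirs. The edges are of three kinds.

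* A *ray* increases $u_l$ alone, without bound.
* A *vertical edge* changes $v_l$ alone, between the plain and capped states.
* A *slide* changes $y_l$. It joins a plain state to a neighboring low state, or a capped state to a neighboring capped state.

During a slide the levels below $l$ stay fixed. If $y_l$ moves a distance $\delta$ and no level above $l$ is low, then every $y_i$ with $i>l$ also moves a distance $\delta$. Reversing the direction of $y_l$ reverses all these motions.

Finally, put

$$s=\sum_{i=1}^k(v_i-u_i),\qquad t=3+2s,\qquad f=2y_k-s. \tag{6}$$

Call a vertex *live* if $t>0$ there. For a vertex of $Q$ this means $s\ge-1$. A capped level contributes at least $2q^{k+1}$ to $s$, and all low levels together subtract less than $\sum p_i<2q^k$. Hence

$$s\ge4\quad\text{at every vertex with a capped level}. \tag{7}$$

## THE FORCED PATH

**LEMMA 2.** *The live vertices of $Q$ with no capped level can be listed as $T_0,\dots,T_N$, where $y_k(T_\nu)=\nu$. At $T_\nu$ we have $f=2\nu$ for even $\nu$ and $f=2\nu+1$ for odd $\nu$. Two of these vertices are adjacent exactly when their indices are consecutive.*

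*Proof.* Every $\rho_{ij}$ is at least 1. So at such a vertex either all levels are plain and $s=0$, or exactly one level is low, with $\rho_{ij}=1$, and $s=-1$. We show by induction on $k$ that these vertices form a path on which $y_k$ runs through $0,\dots,N_k$, and that the even values belong to the vertices with all levels plain. For $k=0$ the path is a single point.

If level $k$ is plain at $L_{kj}$, the lower levels may be at any vertex of their own path. This gives a copy of that path, direct or reversed, on which $y_k$ takes the values $jp_k,\dots,(j+1)p_k-2$. Parity is preserved, because $p_k$ and $N_{k-1}$ are even.

If level $k$ is low at $M_{kj}$, then $\rho_{kj}=1$ and the lower levels are plain. By (4) they are at one specified end of their path. This gives exactly one vertex, with $y_k=jp_k-1$. Its two slides at level $k$ join it to the vertices with $y_k=jp_k-2$ and $y_k=jp_k$. The induction is complete, and the values of $f$ follow from (6).

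Any edge between two listed vertices is a slide that changes one level from plain to low. All other levels must then be plain, and the slide has length 1. Hence it changes $y_k$ by exactly 1. ∎

**LEMMA 3.** *Every live vertex of $Q$ other than $T_N$ is adjacent to a live vertex with a larger value of $f$.*

*Proof.* There are three cases.

*Case I: all levels are plain.* The vertex is some $T_\nu$ with $\nu<N$, and we move to $T_{\nu+1}$.

*Case II: at least two levels are capped, or one is capped and none is low.* Move down the vertical edge at a capped level. This decreases $s$ and leaves $y_k$ fixed, so $f$ increases. The new vertex has a capped level or has all levels plain, so it is live.

*Case III: some level is low and at most one is capped.* Let $l$ be the highest low level, with $y_l=M_{lj}$. It can slide in either direction through the distance $\delta=\rho_{lj}$, and either slide raises $v_l-u_l$ by $\delta$.

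If no level above $l$ is capped, choose the direction in which $y_k$ increases. Then $s$ increases by $\delta$, so the new vertex is live, and $f$ increases by $2\delta-\delta$.

If a level $i>l$ is capped, choose the direction in which $y_i$ increases. The slope of $\psi_i$ is at least 4, so $v_i-u_i$ falls by at least $4\delta$. Hence $f$ increases by at least $-2\delta-\delta+4\delta=\delta$. The new vertex is live by (7). ∎

## PROOF OF THEOREM 1

The function $f$ increases along the rays of $Q$ at $T_N$. To place the optimum at a vertex with $t>0$, we cut off $T_N$ by one more inequality. Let

$$P=Q\cap\{f\le2N-\tfrac14\}\cap\{t\ge0\},$$

and let $E$ be the hyperplane $f=2N-\frac14$. On $P$ all coordinates are nonnegative and $\sum u_i\le\sum v_i+\frac32$. So all coordinates are at most $kH+2$, and $P$ is a polytope. A live vertex of $Q$ with $f\ge2N$ must have $y_k=N$ and $s\le0$. Therefore $T_N$ is the only live vertex that is cut off.

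*The new vertices.* Let $K$ be the face $y_k=N$ of $Q$, and mark the coordinates of $T_N$ by asterisks. If $y_i$ is $0$ or $N_i$, then $y_i$ is at an end of its interval in (5), and $y_{i-1}$ is forced to a specified one of $0$ and $N_{i-1}$. Hence

$$K=\{y=y^*,\ \ u\ge u^*,\ \ v_i^*\le v_i\le H\ \text{for all } i\}.$$

We claim:

> (∗) An edge of $Q$ that meets $E$ at a point with $t\ge0$ either lies in $K$ or is a slide from $T_N$. At the meeting point $s=\frac14$ or $s=-\frac14$, respectively.

Indeed, at the meeting point $2y_k=f+s\ge2N-\frac74$, so $y_k>N-1$. Since $y_k$ is integral at vertices and constant on rays, the edge has a vertex in $K$. If the edge lies in $K$, then $s=2N-f=\frac14$ at the meeting point.

Otherwise the edge is a slide. A slide preserves capped levels, so if any level were capped, (7) would give $f\le2N-4$ along the whole edge. The slide therefore starts at $T_N$. After a distance $\delta$ it has $s=-\delta$ and $f=2N-\delta$, so it meets $E$ where $s=-\frac14$. This proves (∗).

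By integrality, no vertex of $Q$ lies on $E$ or on $\{t=0\}$. By (∗), no edge of $Q$ meets their intersection. Hence exactly $3k$ inequalities are tight at each vertex of $P$.

*The objective.* Let $Z$ be the point where the edge $T_{N-1}T_N$ meets $E$. Let $g$ be the sum of the slacks of the $3k-1$ inequalities of (5) that are tight along this edge. Choose a positive integer $\Gamma\ge\max_Pg$ and put

$$F=2\Gamma f-g.$$

Since $0\le g\le\Gamma$ on $P$,

$$\text{a change in } f \text{ of absolute value at least } \tfrac34 \text{ gives a change in } F \text{ of the same sign}. \tag{8}$$

Apply Lemma 1 to $P$ and $F$, and let $X^0$ correspond to $T_0$. The set $S$ is unbounded, because the rays of $Q$ at $T_0$ reach $t=0$ within $P$. The coefficients above, including $\Gamma$, need only $O(k\log q)$ digits. After elimination and clearing of denominators, the data of (1) are integers of polynomial length. The pivots of the direct method are now the $F$-increasing edges between live vertices of $P$.

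*Proof of (i).* On $P$ we have $F\le2\Gamma(2N-\frac14)$, with equality only where $f=2N-\frac14$ and $g=0$, that is, at $Z$. So the maximizer is unique. We must show that every other live vertex admits a pivot.

For a vertex not on $E$, take the edge given by Lemma 3, stopping at $E$ if it leads to $T_N$. Then $f$ gains at least $\frac34$, and (8) applies.

By (∗), a live vertex on $E$ lies in $K\cap E$ or on an edge of $Q$ at $T_N$. On the face $K\cap E$ of $P$ we have $s=\frac14$, so all its vertices are live. The slide $T_NT_{N-1}$ releases only a bound on one of the $y_i$, so on this face

$$g=\sum(u_i-u_i^*)+\sum(v_i-v_i^*)=\tfrac14+2\sum(u_i-u_i^*).$$

A vertex of this face that does not minimize $g$ has an $F$-increasing edge within the face. A vertex that minimizes $g$ has $u=u^*$ and $\sum(v_i-v_i^*)=\frac14$, and so it lies on a vertical edge at $T_N$.

It remains to consider a vertex $W\ne Z$ where an edge at $T_N$ meets $E$. As $Q$ is simple, that edge and $T_NT_{N-1}$ span a two-dimensional face of $Q$. The intersection of this face with $E$ is the edge $WZ$ of $P$, which is a pivot. This proves (i).

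*Proof of (ii).* Consider the edges of $Q$ at $T_\nu$, where $\nu<N$. By (∗) and Lemma 2, none of them meets $E$ while $t\ge0$, except $T_{N-1}T_N$.

A ray, or a slide to a vertex that is not live, therefore ends in $P$ at $t=0$ and gives no pivot. A vertical edge decreases $f$ by at least 1. By Lemma 2, the remaining edges lead to $T_{\nu-1}$, where $f$ is smaller by at least 1, and to $T_{\nu+1}$, where it is larger by at least 1. By (8), the only possible sequence of pivots is

$$T_0,\ T_1,\ \dots,\ T_{N-1},\ Z.$$

For $\nu<N$, the first $\nu$ pivots gain at most $\Gamma(4\nu+3)$, while the total gain is at least $\Gamma(4N-\frac12)$. The quotient is less than $(\nu+1)/N$.

*Proof of (iii).* In program (2) we may also use the vertices with $t=0$. Suppose that all levels are plain, that level $i$ is at $L_{i,j-1}$, and that $y_k$ increases with $y_i$. Keep the tight sets of the other levels, and keep $u_i=\varphi_i(y_i)$ for $L_{i,j-1}\le y_i\le L_{ij}$. This defines a two-dimensional face of $Q$.

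In the coordinates $(y_i,s)$, the lower boundary of this face is a V of integer depth $\rho_{ij}$, with slopes $-1$ and $+1$. The inequality $s\ge-\frac32$ leaves the V intact or replaces its tip by a horizontal edge. Thus level $i$ reaches $L_{ij}$ along at most three edges, and $f$ gains at least 1 on each.

Start at $T_0$ and treat the levels in the order $k,k-1,\dots,1$. If $y_k$ increases with $y_i$, advance level $i$ from $L_{i0}$ to $L_{i,q-1}$. Otherwise leave it at $L_{i0}$. This path ends at $T_N$. Stop its last edge at $E$, and make at most one more pivot to $Z$ as in the proof of (i). By (8) every step improves $F$, and the number of steps is at most $3k(q-1)+1<3n/2$.

*General position.* Exactly $3k$ inequalities are tight at each vertex of the polytope $P$. A small perturbation of the functions $\sigma_j$ therefore preserves its boundedness and its tight sets, and moves its vertices only slightly. All the comparisons of $F$ used above are strict, so (i)–(iii) persist when the $\sigma_j$ and $F$ are perturbed slightly.

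Choose the perturbation so that $F$ separates the vertices, and so that $t$ together with any $3k$ of the $\sigma_j$ is a linearly independent set. If $m$ columns of $A$ were dependent, then $t$ and the $3k$ functions $\sigma_j$ belonging to the other columns would vanish at a nonzero point $(\xi,\eta)$. This is impossible, and the proof of Theorem 1 is complete. ∎

## AN UPPER BOUND

The examples above are unbounded in many directions. We now show that this is necessary for programs without traps. Let $r$ be the dimension of the recession cone $C=\{X\ge0:AX=0\}$.

**THEOREM 2.** *Suppose that (1) is nondegenerate and that $R$ has distinct values at distinct basic feasible solutions. From every start, some sequence of at most*
$$3\binom nr n^{1+\log_2n}$$
*pivots ends at the optimum or at a trap.*

*Proof.* At the current vertex, the nonbasic coordinates determine every solution of $AX=0$. The linear span of $C$ has dimension $r$, so some set $I$ of $r$ nonbasic coordinates determines every vector of this span. The face

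$$S_I=\{X\in S:X_j=0\ \text{for}\ j\in I\}$$

then contains the current vertex and has no nonzero recession direction. It is a polytope.

The Charnes–Cooper map takes $S_I$ to a polytope with the same graph and at most $n$ facets, on which $R$ is linear. By Kalai's bound, at most $2n^{1+\log_2n}$ pivots lead to the best vertex of $S_I$. If a further pivot is possible there, make it and repeat the procedure. The value of $R$ now exceeds its maximum on $S_I$, so the set $I$ never occurs again. Hence there are at most $\binom nr$ rounds. ∎

Consider all programs in general position that have no trap, at most $n$ variables, and a recession cone of dimension at most $r$. Let $\Lambda(n,r)$ be the maximum, over these programs and over all starts, of the least number of pivots needed to reach the optimum.

**COROLLARY.** *For $3\le r\le n/5$,*
$$(n/r)^{\lfloor r/3\rfloor}\ \le\ \Lambda(n,r)\ \le\ 3\,(en/r)^r\,n^{1+\log_2n}.$$
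*In particular, $\Lambda(n,r)=(n/r)^{\Theta(r)}$ for $\log_2n\le r\le n/5$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, apply Theorem 1 with $k=\lfloor r/3\rfloor$ and $q=\lfloor(n-1)/(2k)\rfloor-1$. The resulting program has at most $n$ variables, and its solution set has dimension $3k\le r$. Moreover

$$q\ge\frac{3(n-1)}{2r}-2\ge\frac nr,\qquad 2(q^k-1)\ge q^k.$$

The last assertion holds because $(\log n)^2=O(r\log(n/r))$ in the stated range. ∎

## NUMERICAL EXAMPLE

Take $q=k=2$. The inequalities (5) become

$$\begin{aligned}
&0\le y_1\le2, && u_1\ge5y_1, && \max(4y_1,\ 6y_1-2)\le v_1\le64,\\
&y_1\le y_2\le6-y_1, && u_2\ge5y_2-y_1, && \max(4y_2,\ 6y_2-6)\le v_2\le64.
\end{aligned}$$

The additional inequality is $f\le47/4$. Here

$$g=u_1+u_2+v_1+v_2-9y_1-12y_2+12,$$

and we may take $\Gamma=270$. The thirteen variables of (1) are the thirteen slacks, each divided by $t$. Table I shows the only run of the direct method from $T_0$.

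**TABLE I**

| Vertex | $y_1$ | $u_1$ | $v_1$ | $y_2$ | $u_2$ | $v_2$ | $t$ | $f$ | $R=540f-g$ |
|---|---|---|---|---|---|---|---|---|---|
| $T_0$ | 0 | 0 | 0 | 0 | 0 | 0 | 3 | 0 | −12 |
| $T_1$ | 1 | 5 | 4 | 1 | 4 | 4 | 1 | 3 | 1612 |
| $T_2$ | 2 | 10 | 10 | 2 | 8 | 8 | 3 | 4 | 2154 |
| $T_3$ | 2 | 10 | 10 | 3 | 13 | 12 | 1 | 7 | 3777 |
| $T_4$ | 2 | 10 | 10 | 4 | 18 | 18 | 3 | 8 | 4318 |
| $T_5$ | 1 | 5 | 4 | 5 | 24 | 24 | 1 | 11 | 5940 |
| $Z$ | 1/4 | 5/4 | 1 | 23/4 | 57/2 | 57/2 | 5/2 | 47/4 | 6345 |

At $T_0$ the slide at level 2 also improves $R$, but along it $t$ reaches zero at $y_2=3/2$. It is therefore an unbounded edge of $S$, and the direct method cannot pivot on it. Program (2) can use it, passing through $y_2=3/2$, $9/2$, and $23/4$ with $y_1=0$, and then to $Z$.

For $q=2$ and any $k\ge2$, the corresponding four pivots solve (2), while the direct method needs $2^{k+1}-2$.
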